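\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\F}{\mathcal F}
\newcommand{\Rb}{\overline R}

\begin{document}

\title{A Poisson Clock for the Number of Attributes\\
in a Network Model with Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast the set of observed attributes grows is a basic question about
any feature-based network model. For an Indian-Buffet model with
independent, identically distributed fitness parameters, Boldi, Crimaldi
and Monti proved by martingale methods that the growth is almost surely
bounded, logarithmic or polynomial, according to the sign of an exponent
$\beta\le 1$. We give a shorter proof. The number of attributes is
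distributed as a standard Poisson process read on an independent clock,
and the three regimes follow together from the classical strong law of
large numbers. The fitness only has to be positive with finite mean. For
$0\le\beta\le1$ and fitness with finite variance, the same representation
gives the accompanying central limit theorem, in its stable form, from
the characteristic function of the Poisson distribution. Neither proof
needs the fitness to be bounded away from zero.

\medskip
\noindent{\em Keywords:} Complex network, attribute matrix, Indian Buffet
process, Poisson process, stable convergence
\end{abstract}

\section{Introduction}

In many networks, links arise between nodes that have something in
common: the interests of two people, say, or the vocabulary of two
papers. A model for such a network has to describe how attributes appear
and spread. To be fitted to data, it should also predict how many
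distinct attributes will have been seen after $n$ nodes have arrived. We
call this number $L_n$.

The usual starting point is the Indian Buffet process of Griffiths and
Ghahramani~\cite{GG}, in which every node copies some existing attributes
and adds a Poisson number of new ones. Teh and G\"or\"ur~\cite{TG}
introduced a version with power-law growth, whose almost sure asymptotics
were found by Broderick, Jordan and Pitman~\cite{BJP}. In these models,
as in the network model of~\cite{CDMQR}, the Poisson means are
deterministic, so $L_n$ is itself a Poisson variable.

Random weights for the nodes were introduced by Berti, Crimaldi, Pratelli
and Rigo~\cite{BCPR}. Building on that work, Boldi, Crimaldi and
Monti~\cite{BCM} proposed the model considered here, where the weights
are fitness parameters through which nodes compete. Their main theorem
\cite[Theorem~2.1]{BCM} gives the almost sure growth of $L_n$, and it is
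complemented by a stable central limit theorem \cite[Theorem~2.4]{BCM}.
Both assume that the fitness is square integrable and bounded below by a
positive constant.

The only proofs we know for random weights are those of~\cite{BCM} and
the parallel ones of \cite[Theorems~4 and~5]{BCPR}. They reveal the
fitness parameters one at a time and work with martingales. In the main
theorem of~\cite{BCM}, the bounded regime is handled by the
Borel--Cantelli lemma and the linear case by the classical strong law.
The remaining cases use a rescaled martingale, an $L^2$ estimate, the
martingale convergence theorem and Kronecker's lemma. The central limit
theorem uses a second martingale, made of squared increments, and checks
the three hypotheses of a limit theorem for martingale arrays~\cite{HH}.

Our proof rests on two observations.
\begin{enumerate}
\item The attributes have no influence on the fitness parameters. Hence
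  the \emph{whole} fitness sequence can be drawn first, after which the
  numbers of new attributes are independent Poisson variables.
\item Independent Poisson variables can be realized as increments of a
  single Poisson process. The parameters of the model then determine only
  the times at which this process is read. We call these times the
  \emph{clock}.
\end{enumerate}
Thus every regime is a time change of the linear one, and what remains is
to sum a series with terms of order $j^{\beta-1}$.

Neither device is new. The embedding of independent Poisson variables is
folklore; for deterministic means $n^r$ it is suggested as a quick route
to the strong law in~\cite[Problem~1]{USC}. A Poisson process on an
independent random clock is a Cox process, and such processes have a
classical limit theory~\cite{Grandell}. In feature models, conditioning
on a random mass parameter to recover a Poisson law is used
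in~\cite{GCR}, and a different Poissonization, with one process for each
feature, is used in~\cite{BJP}. The product formula behind our first
observation is close to the likelihood \cite[(2.8)]{BCM}, which serves
there to reconstruct the fitness values numerically. Our contribution is
to show that these devices make all the martingale arguments above
unnecessary.

Altogether, we prove the main theorem of~\cite{BCM} for every positive
fitness distribution with finite mean, and the stable central limit
theorem (for $0\le\beta\le1$) when the variance is finite too. Beyond
basic measure theory we use only the existence of the Poisson process,
the strong law for i.i.d.\ variables and, for the central limit theorem,
L\'evy's continuity theorem.

Section~\ref{sec:model} recalls the model, constructs the clock and
proves the two theorems. Section~\ref{sec:conclusions} compares the
argument with the earlier one and describes its scope.

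\section{The model and the growth of its attribute matrix}
\label{sec:model}

Nodes $1,2,\dots$ arrive in order. Node $n$ has a finite set of
attributes, recorded in the row $Z_n$ of a binary matrix, and a fitness
$R_n>0$. Let $N_n$ count the attributes of node $n$ that no earlier node
has, so that
\[
L_n=N_1+\dots+N_n .
\]
Write $\F_n=\sigma(Z_1,R_1,\dots,Z_n,R_n)$, with $\F_0$ trivial, and let
$\Poi(x)$ be the Poisson distribution with mean $x$.

The parameters are $\alpha>0$, $\beta\in(-\infty,1]$ and a probability
distribution $\mu$ on $(0,\infty)$ with finite mean $m_R$. Put
\[
\Lambda_0=\alpha,\qquad
\Lambda_n=\alpha\,(R_1+\dots+R_n)^{\beta-1}\quad(n\ge1).
\]
For every $n\ge1$ the dynamics obeys two rules:
\begin{itemize}
\item[(M1)] given $\F_{n-1}$, the variable $N_n$ has distribution
  $\Poi(\Lambda_{n-1})$;
\item[(M2)] $R_n$ has distribution $\mu$ and is independent of
  $(Z_1,\dots,Z_n,R_1,\dots,R_{n-1})$.
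\end{itemize}
In~\cite{BCM}, node $n$ also adopts each old attribute $k$ with
probability $\sum_{j<n}R_jZ_{j,k}/\sum_{j<n}R_j$. This does not affect
$L_n$, and we shall use only (M1) and (M2).

Define the clock by
\[
C_0=0,\qquad C_n=\Lambda_0+\dots+\Lambda_{n-1}.
\]
It is a function of the sequence $R=(R_j)_{j\ge1}$ alone. Recall that a
standard Poisson process $(\Pi(t))_{t\ge0}$ starts at $0$ and has
nondecreasing right-continuous paths and independent increments, with
$\Pi(t)-\Pi(s)$ distributed as $\Poi(t-s)$; see~\cite{Kingman}.

\begin{lemma}\label{lem:clock}
Given $R$, the variables $N_1,N_2,\dots$ are independent, and $N_j$ has
distribution $\Poi(\Lambda_{j-1})$. The sequence $(L_n)_{n\ge1}$ has the
same law as $(\Pi(C_n))_{n\ge1}$, where $\Pi$ is a standard Poisson
process independent of $R$.
\end{lemma}

\begin{proof}
By (M1) and (M2), the conditional law of $(N_j,R_j)$ given $\F_{j-1}$ is
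$\Poi(\Lambda_{j-1})\otimes\mu$. Multiplying these conditional laws gives,
for every $n$,
\[
P(N_j=k_j,\ R_j\in dr_j\ \text{for }j\le n)
=\prod_{j=1}^n
\Poi\bigl(\Lambda_{j-1}(r_1,\dots,r_{j-1})\bigr)\{k_j\}\;\mu(dr_j).
\]
The same formula holds with $\Pi(C_j)-\Pi(C_{j-1})$ in place of $N_j$,
because, given $R$, these increments are independent with distributions
$\Poi(\Lambda_{j-1})$. So the sequences $(N_j,R_j)_{j\ge1}$ and
$(\Pi(C_j)-\Pi(C_{j-1}),R_j)_{j\ge1}$ have the same finite-dimensional
distributions, and hence the same law. Both assertions follow.
\end{proof}

\subsection{Almost sure behavior and estimation of $\alpha$ and $\beta$}

For $\beta\in[0,1]$ and $n\ge2$, set
\[
a_n=\begin{cases}\ln n&\text{if }\beta=0,\\
n^\beta&\text{if }\beta>0,\end{cases}
\qquad
\lambda=\begin{cases}\alpha/m_R&\text{if }\beta=0,\\
\alpha/(\beta\,m_R^{1-\beta})&\text{if }\beta>0.\end{cases}
\]
Comparison of the sum with $\int_1^n x^{\beta-1}dx$ gives
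\begin{equation}\label{eq:sum}
\alpha\,m_R^{\beta-1}\sum_{j=1}^{n-1}j^{\beta-1}=\lambda a_n+O(1).
\end{equation}
We also write $\Rb_j=(R_1+\dots+R_j)/j$.

\begin{theorem}\label{th:main}
Assume \textup{(M1)} and \textup{(M2)}, with positive fitness of finite
mean $m_R$. Then, almost surely,
\begin{itemize}
\item[a)] $\sup_n L_n<\infty$ if $\beta<0$;
\item[b)] $L_n/\ln n\to\alpha/m_R$ if $\beta=0$;
\item[c)] $L_n/n^\beta\to\alpha/(\beta\,m_R^{1-\beta})$ if $0<\beta\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
The assertions depend only on the law of the sequence $(L_n)$, so by
Lemma~\ref{lem:clock} we may take $L_n=\Pi(C_n)$. By the strong law for
i.i.d.\ variables, almost surely $\Rb_j\to m_R$ and $\Pi(j)/j\to1$ along
the integers. Fix an outcome for which both limits hold. Since $\Pi$ is
nondecreasing, $\Pi(t)/t\to1$ as $t\to\infty$ through the reals. Moreover,
\[
\Lambda_j=\alpha\,\Rb_j^{\,\beta-1}j^{\beta-1}
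\sim\alpha\,m_R^{\beta-1}j^{\beta-1}.
\]
If $\beta<0$, then $C_\infty=\sum_j\Lambda_j$ is finite, and
$L_n\le\Pi(C_\infty)<\infty$ for all $n$. If $\beta\ge0$, then
$C_n\sim\lambda a_n\to\infty$ by \eqref{eq:sum}, because divergent
positive series with equivalent terms have equivalent partial sums. Hence
\[
\frac{L_n}{a_n}=\frac{\Pi(C_n)}{C_n}\cdot\frac{C_n}{a_n}
\longrightarrow\lambda. \qedhere
\]
\end{proof}

\begin{remark}
The strongly consistent estimators of~\cite{BCM} therefore need only a
finite mean. For $\beta\in[0,1]$, taking logarithms in
Theorem~\ref{th:main} shows that $\ln L_n/\ln n\to\beta$ almost surely.
When $\beta$ and $m_R$ are known, $\alpha$ is recovered as the almost
sure limit of $m_RL_n/\ln n$ if $\beta=0$, and of
$\beta\,m_R^{1-\beta}L_n/n^\beta$ if $0<\beta\le1$.
\end{remark}

\subsection{Analysis of the fluctuations}

We now turn to the rate of convergence. A sequence $(X_n)$ converges
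\emph{stably} to a fixed distribution $\nu$ if it converges in
distribution to $\nu$ under $P(\,\cdot\mid H)$, for every event $H$ with
$P(H)>0$. Taking for $H$ the whole space gives ordinary convergence in
distribution. Since the definition refers to the underlying probability
space, we work on the original one and use only the first assertion of
Lemma~\ref{lem:clock}. Stability is obtained in the standard way, which
goes back to R\'enyi~\cite{Renyi}: we test first against functions of
finitely many $N_j$.

\begin{theorem}\label{th:clt}
Assume \textup{(M1)} and \textup{(M2)}, with positive fitness and
$E[R_1^2]<\infty$. If $\beta\in[0,1]$, then
\[
X_n:=\sqrt{a_n}\,\Bigl(\frac{L_n}{a_n}-\lambda\Bigr)
\longrightarrow\mathcal N(0,\lambda)\qquad\text{stably}.
\]
\end{theorem}

\begin{proof}
Put $s_n=\sqrt{a_n}$. We begin by showing that
\begin{equation}\label{eq:clock}
C_n=\lambda s_n^2+o(s_n)\qquad\text{a.s.}
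\end{equation}
If $\beta=1$, then $C_n=\alpha n=\lambda s_n^2$. If $\beta<1$, choose
$\gamma$ with $\beta/2<\gamma<1/2$. Since
$E|\Rb_j-m_R|\le\sqrt{\mathrm{Var}[R_1]/j}$, the variable
\[
W=\sum_{j\ge1}j^{\gamma-1}\,|\Rb_j-m_R|
\]
has finite mean, so it is a.s.\ finite. Almost surely, the positive
numbers $\Rb_j$ converge to $m_R>0$, so they lie in a compact subinterval
of $(0,\infty)$. On this random interval $x\mapsto\alpha x^{\beta-1}$ has
a finite Lipschitz constant $K$. By \eqref{eq:sum},
\begin{equation}\label{eq:lip}
\begin{split}
|C_n-\lambda a_n|
&\le O(1)+K\sum_{j=1}^{n-1}j^{\beta-1}|\Rb_j-m_R|\\
&\le O(1)+KW\max(1,n^{\beta-\gamma}).
\end{split}
\end{equation}
This is $o(s_n)$, because $s_n\to\infty$ and $\beta-\gamma<\beta/2$.
Thus \eqref{eq:clock} holds.

Now fix $t\in\mathbb R$, $k\ge1$ and a bounded function $Y$ of
$N_1,\dots,N_k$. Let $n>k$. By Lemma~\ref{lem:clock}, given $R$, the
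variable $L_n-L_k$ is independent of $(N_1,\dots,N_k)$ and has
distribution $\Poi(C_n-C_k)$. Therefore
\[
E\bigl[Ye^{itX_n}\bigr]
=E\Bigl[Y\exp\Bigl\{\frac{itL_k}{s_n}
+(C_n-C_k)\bigl(e^{it/s_n}-1\bigr)-it\lambda s_n\Bigr\}\Bigr].
\]
The exponent has nonpositive real part. By \eqref{eq:clock}, almost
surely it equals
\[
o(1)+\bigl(\lambda s_n^2+o(s_n)\bigr)
\Bigl(\frac{it}{s_n}-\frac{t^2}{2s_n^2}+O(s_n^{-3})\Bigr)-it\lambda s_n
=-\frac{\lambda t^2}{2}+o(1).
\]
By bounded convergence,
\begin{equation}\label{eq:cf}
E\bigl[Ye^{itX_n}\bigr]\longrightarrow E[Y]\,e^{-\lambda t^2/2}.
\end{equation}

As $k$ varies, these variables $Y$ are dense in $L^1(\mathcal G)$, where
$\mathcal G=\sigma(N_1,N_2,\dots)$. Since $|e^{itX_n}|=1$, the limit
\eqref{eq:cf} extends to every $Y\in L^1(\mathcal G)$. Given an event $H$
with $P(H)>0$, take $Y=P(H\mid\mathcal G)/P(H)$. As $X_n$ is
$\mathcal G$-measurable, \eqref{eq:cf} becomes
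$E[e^{itX_n}\mid H]\to e^{-\lambda t^2/2}$, and L\'evy's continuity
theorem completes the proof.
\end{proof}

\begin{remark}
The second moment was used only to obtain \eqref{eq:clock} for $\beta<1$.
It can be weakened by quoting the Marcinkiewicz--Zygmund strong
law~\cite{MZ}: if $1<p<2$ and $E[R_1^p]<\infty$, then
$\Rb_j-m_R=o(j^{1/p-1})$ almost surely. For $0<\beta<1$ and
$p=2/(2-\beta)$, the sum in the first line of \eqref{eq:lip} has terms
$o(j^{\beta/2-1})$, so it is $o(n^{\beta/2})$. For $\beta=0$ and any
$p\in(1,2)$, that sum is bounded. Hence the conclusion of
Theorem~\ref{th:clt} holds if $0<\beta<1$ and
$E[R_1^{2/(2-\beta)}]<\infty$, and also if $\beta=0$ and
$E[R_1^p]<\infty$ for some $p>1$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The asymptotic study of $L_n$ has two parts.
\begin{enumerate}
\item One has to estimate the clock $C_n$. Here we use the same
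  elementary ingredients as \cite{BCPR,BCM}: the strong law for $\Rb_j$
  and, for the fluctuations, its variance and a Lipschitz bound. We apply
  them path by path, so we never take the expectation of $\Lambda_j$.
  This is why no deterministic lower bound on the fitness is needed.
\item One has to compare $L_n$ with $C_n$. This is where the earlier
  proofs use martingales. After Lemma~\ref{lem:clock}, the comparison
  reduces to $\Pi(t)/t\to1$ for the main theorem, and to the expansion of
  $e^{it/s_n}$ for the central limit theorem.
\end{enumerate}

The second part does not depend on the particular model. The proof of
Lemma~\ref{lem:clock} is unchanged if $\Lambda_n$ is any positive
measurable function of $R_1,\dots,R_n$, and if the distribution of $R_n$
varies with $n$. In that generality, for deterministic $a_n\to\infty$ and
$\lambda>0$, the almost sure limit $C_n/a_n\to\lambda$ implies the strong
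law for $L_n$. Likewise \eqref{eq:clock} implies the stable central limit
theorem, even if it holds only in probability, since that suffices for
bounded convergence. In particular, the same argument replaces the
martingale steps in \cite[Theorems~4 and~5]{BCPR}.

What the method does need is the absence of feedback. If the fitness of a
node depended on its attributes, the clock would in general not be
independent of the Poisson process, and Lemma~\ref{lem:clock} would not
apply. Such variants remain a natural setting for the martingale
approach.

\begin{thebibliography}{99}

\bibitem{BCPR}
P.~Berti, I.~Crimaldi, L.~Pratelli and P.~Rigo.
Central limit theorems for an Indian buffet model with random weights.
{\em Ann. Appl. Probab.} 25(2):523--547, 2015.

\bibitem{BCM}
P.~Boldi, I.~Crimaldi and C.~Monti.
A network model characterized by a latent attribute structure with
competition. {\em Information Sciences} 354:236--256, 2016.
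Theorem and equation numbers refer to arXiv:1407.7729.

\bibitem{BJP}
T.~Broderick, M.~I.~Jordan and J.~Pitman.
Beta processes, stick-breaking and power laws.
{\em Bayesian Analysis} 7(2):439--476, 2012.

\bibitem{CDMQR}
I.~Crimaldi, M.~Del Vicario, G.~Morrison, W.~Quattrociocchi and
M.~Riccaboni. Modeling networks with a growing feature-structure.
{\em Interdisciplinary Information Sciences} 23(2):127--144, 2017.

\bibitem{GCR}
L.~Ghilotti, F.~Camerlenghi and T.~Rigon.
Bayesian analysis of product feature allocation models.
arXiv:2408.15806, 2024.

\bibitem{Grandell}
J.~Grandell. {\em Doubly Stochastic Poisson Processes}.
Lecture Notes in Mathematics 529, Springer, 1976.

\bibitem{GG}
T.~L.~Griffiths and Z.~Ghahramani.
The Indian buffet process: an introduction and review.
{\em J. Mach. Learn. Res.} 12:1185--1224, 2011.

\bibitem{HH}
P.~Hall and C.~C.~Heyde.
{\em Martingale Limit Theory and Its Application}. Academic Press, 1980.

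\bibitem{Kingman}
J.~F.~C.~Kingman. {\em Poisson Processes}. Oxford University Press, 1993.

\bibitem{MZ}
J.~Marcinkiewicz and A.~Zygmund. Sur les fonctions ind\'ependantes.
{\em Fund. Math.} 29:60--90, 1937.

\bibitem{Renyi}
A.~R\'enyi. On mixing sequences of sets.
{\em Acta Math. Acad. Sci. Hungar.} 9:215--228, 1958.

\bibitem{TG}
Y.~W.~Teh and D.~G\"or\"ur.
Indian buffet processes with power-law behavior.
In {\em Advances in Neural Information Processing Systems 22}, 2009.

\bibitem{USC}
University of Southern California.
Math 507a qualifying exam, ideas for solutions. February 13, 2015.

\end{thebibliography}

\end{document}
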